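# A Sharp Dimensional Obstruction to Sufficient Optimality Conditions in Vector Optimization on Separable Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**—Bakhtin and Gorokhovik gave sufficient conditions of first and second order for a local minimum of a mapping from a metric space to a finite-dimensional ordered space. We determine the separable metric spaces on which the restriction on the space of values can be removed for mappings that are analytic in suitable coordinates. Fix any embedding of a separable metric space in a Banach space, and any infinite-dimensional Banach space of values ordered by a solid cone. At each point outside a countable union of closed finite-dimensional sets, some polynomial of degree at most four satisfies both conditions without having even a weak local minimum. This bound is exact. For any such union, we construct an embedding in which both conditions are sufficient, at all points of the union, for all analytic mappings into all Banach spaces ordered by solid cones.

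**Keywords:** vector optimization, derivative vectors, sufficient optimality conditions, strongly countable-dimensional spaces, analytic mappings.

## 1. INTRODUCTION

The subject of this paper is the assumption of finite dimensionality in the sufficient optimality conditions of Bakhtin and Gorokhovik [1]. We begin with the problem and the conditions.

An *ordered Banach space* $(Y,\prec)$ is a real Banach space with the relation $y_1\prec y_2\iff y_2-y_1\in P$, where $P$ is a convex cone with nonempty interior and $P\cap(-P)=\varnothing$. Fix a continuous sublinear function $\sigma:Y\to\mathbb R$ such that
$$-\operatorname{int}P=\{\sigma<0\},\qquad -\operatorname{cl}P=\{\sigma\le0\}.$$

Let $F$ map a metric space $Q$ to $Y$. By [1, Theorem 1], $x^0\in Q$ is a *point of local weak $\prec$-minimum* exactly when $\sigma(F(x)-F(x^0))\ge0$ for all $x$ near $x^0$. It is a *point of local strong $\prec$-minimum* exactly when this inequality is strict for all $x$ near $x^0$ with $F(x)\ne F(x^0)$.

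Three sets are associated with $F$ in [1]. In their definitions, $x_k\to x^0$ in $Q$, the numbers $t_k,\tau_k>0$ tend to zero, and limits are taken in norm.

- $DF(x^0)$, the set of *derivative vectors*, consists of all limits of $(F(x_k)-F(x^0))/t_k$.
- $RF(x^0)$ consists of the vectors $y$ for which one can arrange $F(x_k)=F(x^0)+t_ky$ for all $k$.
- $D^2F(x^0,y)$ consists of all limits of $2(F(x_k)-F(x^0)-t_ky)/(t_k\tau_k)$.

For $\sigma(y)=0$, put $\partial\sigma(y)=\{y^*\in Y^*\mid y^*\le\sigma,\ y^*(y)=0\}$. The conditions of first and second order are the following.

**(C1)** $\sigma(y)>0$ for every nonzero $y\in DF(x^0)$.

**(C2)** $\sigma\ge0$ on $DF(x^0)$, and every nonzero $y\in DF(x^0)$ with $\sigma(y)=0$ satisfies $y\notin RF(x^0)$ and
$$\max_{y^*\in\partial\sigma(y)}y^*(z)>0\quad\text{for all}\quad z\in D^2F(x^0,y)\setminus\mathbb Ry .$$

In [1], $z$ is a nonzero vector from a direct complement of $\mathbb Ry$. This is equivalent, since replacing $t_k$ by $t_k(1-\beta\tau_k/2)$ and keeping $t_k\tau_k$ unchanged adds $\beta y$ to $z$. Clearly, (C1) implies (C2).

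If $F$ is continuous at $x^0$ and $\dim Y<\infty$, either condition guarantees a local strong $\prec$-minimum [1, Theorems 3 and 5]. Related results also need a source of compactness, such as a finite-dimensional space of arguments [2], compactness of difference quotients taken as a hypothesis [3], or an additional nondegeneracy condition [4]. Examples in which finite-dimensional sufficient conditions break down in infinite dimensions have long been known [5]. A single example, however, leaves open whether the conditions of [1] can be saved on a given metric space by restricting them to sufficiently regular mappings.

Our aim is to settle this question for separable spaces. Regularity on a metric space requires coordinates, that is, an *embedding* $\Phi$ of $Q$ in a Banach space (a homeomorphism onto its image). We allow every embedding. The dimension of a metric space always means its topological dimension.

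**Theorem 1** (the exact range of the sufficient conditions)**.** *For a subset $E$ of a separable metric space $Q$, the following statements are equivalent.*

(a) *$E$ is contained in a countable union of closed finite-dimensional subsets of $Q$.*

(b) *For every infinite-dimensional Banach space $X$, there is an embedding $\Phi:Q\to X$ with the following property. Let $x^0\in E$, let $(Y,\prec)$ be any ordered Banach space, and let*
$$F(x)=G(\varphi(x),\Phi(x))$$
*near $x^0$, where $\varphi:Q\to\mathbb R^l$ is continuous at $x^0$ and the $Y$-valued mapping $G$ is analytic near $(\varphi(x^0),\Phi(x^0))$. Then each of* (C1) *and* (C2) *implies that $x^0$ is a point of local strong $\prec$-minimum of $F$.*

(c) *There are an embedding $\Phi$ of $Q$ in a Banach space $X$ and an infinite-dimensional ordered Banach space $(Y,\prec)$ such that* (C1) *implies a local weak $\prec$-minimum of $G\circ\Phi$, at each point of $E$, for all continuous polynomials $G:X\to Y$ of degree at most $4$.*

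(d) *There is an embedding $\Phi$ of $Q$ in a Banach space such that the implication in* (c) *holds for all continuous polynomials of degree at most $2$ with values in all ordered Hilbert spaces.*

For $E=Q$, statement (a) says that $Q$ is *strongly countable-dimensional* [6]. Thus finite dimensionality can be transferred from $Y$ to $Q$ and weakened there to this property, but no further. Examples are the one-point compactification of the disjoint union of the cubes $[0,1]^n$ and the space of finitely supported points of the Hilbert cube. Every nonempty open subset of the latter is infinite-dimensional. The Hilbert cube itself does not have the property.

Because of the argument $\varphi$, the mappings in (b) include all continuous mappings into finite-dimensional spaces. The embedding in (b) is specially constructed and cannot be arbitrary (Example 3). We know of no earlier characterization of this kind.

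The obstruction is proved in Section 3. Sections 4 and 5 contain the construction that attains it and the proof of Theorem 1.

## 2. ANALYTIC MAPPINGS, BASIC SEQUENCES, AND EMBEDDINGS OF METRIC SPACES

A mapping between Banach spaces is *analytic* near a point if it is the sum of a norm convergent power series of continuous homogeneous polynomials with positive radius of convergence. A real-valued analytic germ extends to a bounded holomorphic function on a ball of the complexified space [7]. We use two further classical facts.

- *Rückert's theorem* [8]. The ring of analytic germs at $0\in\mathbb R^m$ is Noetherian.
- *Weierstrass division* [9]. Let $Z$ be a Banach space, and let $h(z,s)$ be an analytic germ at the origin of $Z\times\mathbb R$ such that $h(0,s)$ has a zero of finite order $q$ at $s=0$. Then every analytic germ can be written as $g(z,s)h(z,s)+\sum_{i<q}g_i(z)s^i$ with analytic germs $g,g_i$. The real case follows from the complex one by taking real parts.

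A sequence of nonzero vectors $(h_i)$ is *basic* if, for some $c>0$,
$$\Big\|\sum_{i\le q}\lambda_ih_i\Big\|\ge c\,\Big\|\sum_{i\le p}\lambda_ih_i\Big\|\quad\text{for all } p\le q \text{ and all } \lambda_i\in\mathbb R .$$
Its coefficient functionals are continuous on its closed span. If all $h_i$ have the same norm, these functionals are uniformly bounded and tend to zero pointwise on that span. Every infinite-dimensional Banach space contains a basic sequence [10, Section 1.a].

Let $I^\infty=[0,1]^{\mathbb N}$ be the Hilbert cube, and let $I^\infty_0$ consist of its points with finitely many nonzero coordinates. The next lemma is a relative form of the known universality of $I_0^\infty$ for strongly countable-dimensional spaces [6, Chapter 5].

**Lemma 1.** *Under condition* (a) *of Theorem 1, there is an embedding $J:Q\to I^\infty$ with $J(E)\subset I_0^\infty$.*

**Proof.** Cover $E$ by nonempty closed finite-dimensional sets $Q_1\subset Q_2\subset\cdots$. By the Menger–Nöbeling theorem [6], $Q_n$ embeds in a cube $[0,1]^{m_n}$. Extend this embedding to a continuous mapping $g_n:Q\to[0,1]^{m_n}$. Put $\rho_0=1$ and
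$$\rho_n(x)=\min\Big\{1,\ \inf_{x'\in Q_n}\big(d_Q(x,x')+\|g_n(x)-g_n(x')\|\big)\Big\}.$$
The function $\rho_n$ is continuous and has zero set $Q_n$. Choose a dense sequence $(z_n)$ in $Q$, and let $J(x)$ be the concatenation of the blocks
$$\rho_{n-1}(x)\,\big(1,\ g_n(x),\ \min\{1,d_Q(x,z_n)\}\big),\qquad n=1,2,\dots$$
Then $J$ is continuous and $J(Q_n)\subset I_0^\infty$.

It remains to show that $J(x_k)\to J(x)$ implies $x_k\to x$. If $x$ lies in no $Q_n$, the truncated distances from $x_k$ to each $z_n$ converge to those from $x$, and the claim follows.

Otherwise, take the least $n$ with $x\in Q_n$. Then $g_n(x_k)\to g_n(x)$ and $\rho_n(x_k)\to0$. Hence there are $x_k'\in Q_n$ with $d_Q(x_k,x_k')\to0$ and $g_n(x_k')\to g_n(x)$. Since $g_n$ embeds $Q_n$, we get $x_k'\to x$, and so $x_k\to x$. ∎

## 3. FAILURE OF THE FIRST-ORDER CONDITION FOR POLYNOMIAL MAPPINGS

In this section, $Q$ is a subset of a Banach space $X$.

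**Definition 1.** A point $x^0\in Q$ is a *false minimum* of $F:Q\to(Y,\prec)$ if (C1) holds at $x^0$, but $x^0$ is not a point of local weak $\prec$-minimum.

**Lemma 2.** *Suppose that $x_k\to x^0$ in $Q$ and that functionals $x_i^*\in X^*$ satisfy $x_i^*(x_k-x^0)=\delta_{ik}$.*

(i) *For every infinite-dimensional ordered Banach space $(Y,\prec)$, there is a continuous polynomial $G:X\to Y$ of degree at most $4$ such that $x^0$ is a false minimum of $G|_Q$.*

(ii) *For a suitably ordered separable Hilbert space, there is such a polynomial of degree at most $2$.*

**Proof.** Put $f_i(x)=x_i^*(x-x^0)$. Choose $c_i>0$ with $c_{i+1}\le c_i/2$ and $c_i(1+\|x_i^*\|)^4\le2^{-i}$.

(i) Let $|\sigma(y)|\le L\|y\|$. Choose $y^0\in Y$ with $\sigma(-y^0)=-1$, a functional $\ell\in Y^*$ with $\ell(y^0)=1$, and a basic sequence $(u_i)$ in $\ker\ell$ with $\|u_i\|=1/(2L)$. Let $Y_1$ be the closed span of $y^0$ and all $u_i$. Extend the coefficient functionals $u_i^*$ to $Y_1$ by $u_i^*(y^0)=0$. They remain uniformly bounded and tend to zero pointwise.

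Define
$$G(x)=\sum_{i=1}^\infty c_if_i(x)^2\big(\psi(f_i(x))\,y^0+u_i\big),\qquad \psi(s)=8(s-1)^2-1. \tag{1}$$
This is a continuous polynomial of degree at most $4$ with values in $Y_1$, and $G(x^0)=0$. Since
$$\sigma(G(x_k))=c_k\,\sigma(-y^0+u_k)\le-c_k/2,$$
there is no local weak $\prec$-minimum at $x^0$.

Consider the closed convex cone
$$K=\{\alpha y^0+u\mid u\in\ker\ell,\ \|u\|\le\alpha/(2L)\}.$$
For $y=\alpha y^0+u\in K$, we have $\sigma(y)\ge-\sigma(-y)\ge\alpha/2$. Thus $\sigma>0$ on $K\setminus\{0\}$, and it suffices to prove that every derivative vector belongs to $K$.

Call an index $i$ *exceptional* for $x$ if $|f_i(x)-1|<1/2$. For any other index, $\psi(f_i(x))\ge1$, so the corresponding term of (1) belongs to $K$. An exceptional term has norm at most $Cc_i$, with $C$ independent of $i$ and $x$. If $i(x)$ is the least exceptional index, then $f_{i(x)}(x)^2\ge1/4$, and therefore
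$$\operatorname{dist}(G(x),K)\le2Cc_{i(x)}\le8C\,u^*_{i(x)}(G(x)). \tag{2}$$

Let $x_k'\to x^0$ and $G(x_k')/t_k\to y$, where $t_k>0$. If infinitely many $x_k'$ have no exceptional index, then $y\in K$. Otherwise, $i(x_k')\to\infty$, because $f_i(x_k')\to0$ for each fixed $i$. The norm convergence of $G(x_k')/t_k$ now gives
$$u^*_{i(x_k')}\big(G(x_k')/t_k\big)\to0 .$$
Dividing (2) by $t_k$, we again obtain $y\in K$.

(ii) On $Y=\mathbb R\times\ell_2$, take
$$P=\Big\{(\alpha,v)\ \Big|\ \alpha>\sum_i c_i|v_i|\Big\},\qquad \sigma(\alpha,v)=\alpha+\sum_i c_i|v_i| .$$
Put $A(x)=(c_if_i(x))_{i\ge1}$ and $G(x)=(-2\|A(x)\|^2,A(x))$. All derivative vectors have the form $(0,v)$, so (C1) holds. However, $\sigma(G(x_k))=-c_k^2<0$. ∎

The next proof combines the covering by Lipschitz graphs from the classical theory of contingents [11, Chapter IX] with Mazur's method of selecting basic sequences [10].

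**Theorem 2** (an obstruction in arbitrary coordinates)**.** *Let $Q$ be a separable subset of a Banach space $X$. There are countably many closed subsets of $Q$, each bi-Lipschitz equivalent to a subset of a Euclidean space, such that both conclusions of Lemma 2 hold at every point of $Q$ outside their union.*

**Proof.** The closed span $X_0$ of $Q$ is separable. Choose $\ell_j\in X^*$ with $\|\ell_j\|\le1$ and $\|x\|=\sup_j|\ell_j(x)|$ on $X_0$. Write $|x|_N=\max_{j\le N}|\ell_j(x)|$, and put
$$Q_N=\big\{x\in Q\ \big|\ \|x'-x\|\le N|x'-x|_N\ \text{ for all } x'\in Q \text{ with } \|x'-x\|<1/N\big\}.$$
This set is closed in $Q$. By separability, it is a countable union of closed sets of diameter less than $1/N$. On each of them, $(\ell_1,\dots,\ell_N)$ is a bi-Lipschitz mapping into $\mathbb R^N$.

Let $x^0\in Q\setminus\bigcup_NQ_N$. There are $x_N\in Q$ such that
$$0<\|x_N-x^0\|<1/N,\qquad |h_N|_N<1/N,\quad\text{where } h_N=\frac{x_N-x^0}{\|x_N-x^0\|}.$$
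Given a finite-dimensional subspace $V\subset X_0$ and $\varepsilon>0$, we have $|v|_N\ge(1-\varepsilon/2)\|v\|$ on $V$ for large $N$. If also $N\ge4/\varepsilon$, then
$$\|v+\lambda h_N\|\ge(1-\varepsilon)\|v\|\quad\text{for all } v\in V,\ \lambda\in\mathbb R. \tag{3}$$
Indeed, for $|\lambda|\le2\|v\|$ this follows by applying $|\cdot|_N$, and for $|\lambda|>2\|v\|$ it follows from the triangle inequality.

Apply (3) successively with $\varepsilon=2^{-j}$, taking for $V$ the span of the vectors already selected. This yields a basic subsequence of $(h_N)$. Its coefficient functionals, rescaled and extended to $X$, satisfy the hypothesis of Lemma 2. ∎

## 4. CONDITIONS OF FIRST AND SECOND ORDER FOR NOETHERIAN MAPPINGS

In the positive direction, we use a standard device of local analytic geometry: an infinite family of functions is controlled by finitely many generators of its ideal.

**Definition 2.** A mapping $F$ from a metric space $Q$ to a Banach space $Y$ is *Noetherian at $x^0$* if it is continuous at $x^0$ and the germs of all $y^*\circ F$, $y^*\in Y^*$, lie in one Noetherian algebra $\mathcal A$. Here $\mathcal A$ must contain the constants and consist of germs at $x^0$ of bounded real functions on $Q$.

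This property is preserved when $F$ is followed by a continuous affine mapping.

**Lemma 3.** *Let $F$ be Noetherian at $x^0$ and $F(x^0)=0$. If $x_k\to x^0$ and $F(x_k)\ne0$, then the sequence $y_k=F(x_k)/\|F(x_k)\|$ has a norm convergent subsequence.*

**Proof.** First consider any $H:Q\to Y^{**}$ such that the germs $\langle H(\cdot),y^*\rangle$, $y^*\in Y^*$, belong to $\mathcal A$. Finitely many of them, corresponding to $y_1^*,\dots,y_p^*$, generate the same ideal as all of them. We claim that, for any $x_k'\to x^0$ and $t_k>0$,
$$\max_{i\le p}|\langle H(x_k'),y_i^*\rangle|=o(t_k)\quad\Longrightarrow\quad\|H(x_k')\|=o(t_k). \tag{4}$$
Put $s_k=\max_{i\le p}|\langle H(x_k'),y_i^*\rangle|+t_k/k$. Since the germs in $\mathcal A$ are bounded, $\langle H(x_k'),y^*\rangle=O(s_k)$ for each $y^*\in Y^*$. The uniform boundedness principle gives $\|H(x_k')\|=O(s_k)$, which proves (4).

Now put $t_k=\|F(x_k)\|$, and let $y^{**}$ be a weak$^*$ cluster point of $(y_k)$ in $Y^{**}$. For any finite set of functionals $y^*$, there is a subsequence along which $y^*(y_k)\to\langle y^{**},y^*\rangle$ for all of them. If $y^{**}=0$, then (4) with $H=F$ gives $\|y_k\|\to0$ along a subsequence, which is impossible.

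Hence we can choose $y_0^*\in Y^*$ with $\langle y^{**},y_0^*\rangle=1$. Take $H=F-(y_0^*\circ F)\,y^{**}$ and the corresponding functionals $y_1^*,\dots,y_p^*$. Pass to a subsequence along which $y_i^*(y_k)\to\langle y^{**},y_i^*\rangle$ for $0\le i\le p$. By (4),
$$\|y_k-y_0^*(y_k)\,y^{**}\|\to0 .$$
Thus $y_k\to y^{**}$ in norm. The limit lies in $Y$, because $Y$ is closed in $Y^{**}$. ∎

With this lemma, the argument of [1, Theorem 5] carries over.

**Theorem 3** (sufficient conditions in an arbitrary space of values)**.** *Let $F$ map a metric space to an ordered Banach space and be Noetherian at $x^0$. If* (C1) *or* (C2) *holds, then $x^0$ is a point of local strong $\prec$-minimum.*

**Proof.** We may assume (C2) and $F(x^0)=0$. If the conclusion fails, there are $x_k\to x^0$ with $F(x_k)\ne0$ and $\sigma(F(x_k))\le0$. By Lemma 3, we may suppose that $F(x_k)/\|F(x_k)\|\to y$. Then $y\in DF(x^0)$, $\|y\|=1$, and $\sigma(y)\le0$. By (C2), $\sigma(y)=0$ and $y\notin RF(x^0)$.

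Choose $\ell\in Y^*$ with $\ell(y)=1$, and put
$$t_k=\ell(F(x_k)),\qquad F_1=F-(\ell\circ F)\,y .$$
Then $t_k/\|F(x_k)\|\to1$ and $\|F_1(x_k)\|=o(t_k)$. Since $y\notin RF(x^0)$, we have $F_1(x_k)\neq0$ for large $k$. Lemma 3, applied to $F_1$, gives a subsequence with $F_1(x_k)/\|F_1(x_k)\|\to z$.

Taking $\tau_k=2\|F_1(x_k)\|/t_k$ shows that $z\in D^2F(x^0,y)$. Moreover, $\|z\|=1$ and $\ell(z)=0$, so $z\notin\mathbb Ry$. For each $y^*\in\partial\sigma(y)$,
$$y^*(F_1(x_k))=y^*(F(x_k))\le\sigma(F(x_k))\le0 .$$
Hence $y^*(z)\le0$, contrary to (C2). ∎

If $\dim Y<\infty$, the components of a mapping continuous at $x^0$ generate a Noetherian algebra by Hilbert's basis theorem. Thus Theorem 3 contains Theorems 3 and 5 of [1]. By Rückert's theorem, it also applies to Banach-valued analytic mappings restricted to arbitrary subsets of $\mathbb R^n$. The ring of analytic germs on $\ell_2$ is not Noetherian, so infinite-dimensional sets need a further construction.

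## 5. AN EMBEDDING OF THE HILBERT CUBE THAT ATTAINS THE BOUND

We shall place $I^\infty$ in $\ell_2$ so that, near each point of $I_0^\infty$, it has contact of infinite order with the sum of a finite-dimensional subspace and a formal curve. The curve will satisfy no analytic equation.

Rings attached to a formal arc are classical in valuation theory [8]. Related uses of a single parameter in infinitely many variables are Klee's overcomplete sequences [12] and the embeddings of algebras into power series in one variable in [13].

Let $(e_i)$ be the standard basis of $\ell_2$. Let $(b_j)$ be a sequence of basis vectors in which each $e_i$ occurs infinitely often. Define
$$S_0=1,\qquad R_j=(jS_{j-1})^{2j^2},\qquad S_j=S_{j-1}+R_j,$$
and consider the formal series
$$\sum_{k\ge1}a_kr^k:=\sum_{j\ge1}R_jb_jr^{j^2}.$$
For $N\ge0$, put
$$\pi_N(r)=\sum_{1\le k\le N}a_kr^k,\qquad \theta_N(r)=\sum_{k>N}a_kr^{k-N}.$$
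The series $\theta_N$ has no constant term, so it can be substituted formally into analytic germs.

**Lemma 4.** *If $f(r,v)$ is a nonzero analytic germ at the origin of $\mathbb R\times\ell_2$, then $f(r,\theta_N(r))$ is a nonzero formal series for every $N\ge0$.*

**Proof.** Let $\mathcal I$ be the ideal of germs annihilated by this substitution, and suppose that $\mathcal I\ne0$. Dividing a nonzero element by a power of $r$, we obtain $g\in\mathcal I$ with $g(0,v)\not\equiv0$. Finitely supported vectors are dense in $\ell_2$, so some iterated derivative of $g$ along basis vectors is nonzero at the origin. That derivative is not in $\mathcal I$. Consequently, there are $f\in\mathcal I$ and an index $i$ such that
$$(\partial_{e_i}f)(r,\theta_N(r))=cr^p+O(r^{p+1}),\qquad c\ne0 .$$

Take $j$ with $b_j=e_i$, so large that $k:=j^2-N>p$ and $2j+1>p$. Let $\vartheta(r)$ be the sum of the terms of $\theta_N$ of degree less than $k$. Then
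$$\theta_N(r)=\vartheta(r)+R_jr^ke_i+O(r^{k+2j+1}),$$
and Taylor's formula gives
$$0=f(r,\vartheta(r))+cR_jr^{k+p}+O(r^{k+p+1}). \tag{5}$$

Choose $\delta\in(0,1]$ and $C$ such that the holomorphic extension of $f$ satisfies $|f|\le C$ for $|r|<\delta$, $\|v\|<\delta$. For $|r|<\delta/S_{j-1}$, we have $\|\vartheta(r)\|\le S_{j-1}|r|<\delta$. By (5) and Cauchy's estimate for the coefficient of $r^{k+p}$ in $f(r,\vartheta(r))$,
$$|c|R_j\le C(S_{j-1}/\delta)^{k+p}\le C(S_{j-1}/\delta)^{2j^2}.$$
Thus $|c|(j\delta)^{2j^2}\le C$ for arbitrarily large $j$, which is impossible. ∎

Let $\mathcal O_{m,N}$ be the algebra of analytic germs at the origin in the variables $(w,r,v_N)\in\mathbb R^m\times\mathbb R\times\ell_2$. The substitution
$$v_N=r\,(a_{N+1}+v_{N+1}) \tag{6}$$
defines a homomorphism $\mathcal O_{m,N}\to\mathcal O_{m,N+1}$. Denote by $\mathcal R_m$ the direct limit of these algebras as $N\to\infty$.

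**Lemma 5.** *The algebra $\mathcal R_m$ is Noetherian for every $m\ge0$.*

**Proof.** As in the proof of Rückert's theorem, we use induction on $m$. It suffices to show that $\mathcal R_m/(f)$ is Noetherian for every $f\ne0$, since then every nonzero ideal is finitely generated.

Represent $f$ in some $\mathcal O_{m,N}$ and expand
$$f(w,r,\theta_N(r))=\sum_{p\ge0}g_p(w)r^p,$$
where the $g_p$ are analytic germs. Some germ $\partial_w^\alpha f(0,r,v_N)$ is nonzero, so Lemma 4 shows that not all $g_p$ vanish. Let $p$ be the least index with $g_p\ne0$, and put $N'=N+p+1$. Iterating (6), we get
$$v_N=\sum_{i=1}^{p+1}a_{N+i}r^i+r^{p+1}v_{N'},$$
which agrees with $\theta_N(r)$ modulo $r^{p+1}$. Hence, in $\mathcal O_{m,N'}$,
$$f=r^ph,\qquad h(w,0,v_{N'})=g_p(w)\not\equiv0. \tag{7}$$

By (6), every $g\in\mathcal R_m$ is congruent to $g(w,0,0)$ modulo $r$. Therefore $\mathcal R_m/(r)$ is a quotient of the ring of analytic germs on $\mathbb R^m$ and is Noetherian.

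Next consider $\mathcal R_m/(h)$. If $g_p(0)\ne0$, which always holds for $m=0$, then $h$ is invertible and the quotient is zero. Otherwise, after a linear change of $w$, the function $g_p(0,\dots,0,w_m)$ has a zero of finite order $q$. Further substitutions (6) do not change the restriction of $h$ to the $w_m$-axis. Thus Weierstrass division by $h$ is available in every $\mathcal O_{m,N''}$ with $N''\ge N'$. It shows that $1,w_m,\dots,w_m^{q-1}$ generate $\mathcal R_m/(h)$ as an $\mathcal R_{m-1}$-module. By induction, $\mathcal R_m/(h)$ is Noetherian.

By (7), the module $\mathcal R_m/(f)$ has a finite filtration whose factors are quotients of $\mathcal R_m/(r)$ and $\mathcal R_m/(h)$. It is therefore Noetherian. ∎

**Theorem 4** (a universal example)**.** *There is an embedding $\Gamma:I^\infty\to\ell_2$ with the following property. Let $Q\subset I^\infty$ and $\xi^0\in Q\cap I_0^\infty$. Let $\varphi:Q\to\mathbb R^l$ be continuous at $\xi^0$, and let $G$ be a Banach-valued mapping analytic near $(\varphi(\xi^0),\Gamma(\xi^0))$. Then the mapping $F(\xi)=G(\varphi(\xi),\Gamma(\xi))$, defined near $\xi^0$ in $Q$, is Noetherian at $\xi^0$.*

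**Proof.** *Step 1: a curve with the prescribed expansion.* We use Borel's construction. Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,1/2]$, and equal to $0$ on $[1,\infty)$. For $0\le r\le1$, put
$$\gamma(r)=\sum_{k\ge1}\chi\big(2^k(1+\|a_k\|)r\big)\,a_kr^k .$$
The $k$th term has norm at most $2^{-k}r^{k-1}$ and equals $a_kr^k$ near zero. Hence $\gamma$ is continuous, and there are constants $C_N$ with
$$\|\gamma(r)-\pi_N(r)\|\le C_Nr^{N+1},\qquad N\ge0. \tag{8}$$
On each interval $[\delta,1]$, $\delta>0$, only finitely many terms are nonzero. In particular, all values of $\gamma$ lie in the space $c_{00}$ of finitely supported vectors.

*Step 2: the embedding.* Choose unit vectors $p_1,q_1,p_2,q_2,\dots\in\ell_2$ that are linearly independent modulo $c_{00}$. Put
$$\eta_n(\xi)=\sum_{i\ge n}2^{-i}\xi_i,\qquad Z_n=\{\xi\in I^\infty\mid\eta_n(\xi)=0\}.$$
The sets $Z_n$ increase, and their union is $I_0^\infty$. Starting from $r_1=\eta_1$, we construct continuous functions $r_n:I^\infty\to[0,1]$ with zero sets $Z_n$, and set
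$$\Gamma_n(\xi)=r_n(\xi)(p_n+\xi_nq_n)+\gamma(r_n(\xi)),\qquad T_n=\Gamma_1+\dots+\Gamma_n .$$
By (8), $\|\Gamma_n\|\le Mr_n$ with $M=2+C_0$.

Suppose that $r_1,\dots,r_n$ are defined. If $T_n(\xi)=T_n(\xi')$, linear independence gives $r_i(\xi)=r_i(\xi')$ and $r_i(\xi)\xi_i=r_i(\xi')\xi_i'$ for $i\le n$. It follows that $\xi_i=\xi_i'$; when $r_i(\xi)=0$, both coordinates are zero. By compactness,
$$\delta_n:=\min\Big\{\|T_n(\xi)-T_n(\xi')\|\ \Big|\ \max_{i\le n}|\xi_i-\xi_i'|\ge1/n\Big\}>0 .$$
Define
$$r_{n+1}=\min\{1,\delta_n/(6M)\}\;\eta_{n+1}\exp(-1/r_n),$$
with $\exp(-1/0)=0$. This function is continuous and has zero set $Z_{n+1}$.

Since $\exp(-1/r)\le r/2$, we have $r_{n+1}\le r_n/2$. Therefore $\Gamma=\sum_n\Gamma_n$ is continuous, and
$$\|\Gamma-T_n\|\le2Mr_{n+1}\le\min\{\delta_n/3,\ 2M\exp(-1/r_n)\}. \tag{9}$$
If $\xi\ne\xi'$, then $\max_{i\le n}|\xi_i-\xi_i'|\ge1/n$ for some $n$, and (9) gives $\|\Gamma(\xi)-\Gamma(\xi')\|\ge\delta_n/3$. Thus $\Gamma$ is injective. As $I^\infty$ is compact, $\Gamma$ is an embedding.

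*Step 3: the algebra at $\xi^0$.* Let $n$ be the least index with $\xi^0\in Z_n$. Put
$$r=r_n,\qquad B=T_n-\gamma\circ r,\qquad u=\Gamma-B .$$
The functions $r_1,\dots,r_{n-1}$ are bounded away from zero near $\xi^0$. By Step 1, the continuous mapping $B$ takes a neighborhood of $\xi^0$ into a finite-dimensional subspace. By (8) and (9), there are constants $C_N'$ with
$$\|u(\xi)-\pi_N(r(\xi))\|\le C_N'\,r(\xi)^{N+1},\qquad N\ge0. \tag{10}$$

For $\xi\in Q$ near $\xi^0$, let $w(\xi)\in\mathbb R^m$ consist of $\varphi(\xi)-\varphi(\xi^0)$ and the coordinates of $B(\xi)-B(\xi^0)$ in that subspace. Put
$$v_N(\xi)=r(\xi)^{-N}\big(u(\xi)-\pi_N(r(\xi))\big)$$
when $r(\xi)>0$, and $v_N(\xi)=0$ otherwise. By (10), $v_0=u$, and all the mappings $w,r,v_N$ are continuous at $\xi^0$ and vanish there. They also satisfy (6).

Substituting these mappings therefore defines a homomorphism from $\mathcal R_m$ to the algebra of germs on $Q$ that are continuous at $\xi^0$. Its image $\mathcal A$ is Noetherian by Lemma 5. Since $(\varphi,\Gamma)$ is a continuous affine function of $(w,v_0)$, each $y^*\circ F$ is the image of an element of $\mathcal O_{m,0}$ and belongs to $\mathcal A$. Finally, $F$ is continuous at $\xi^0$. ∎

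**Proof of Theorem 1.** Assume (a), and take $J$ from Lemma 1 and $\Gamma$ from Theorem 4. Given $X$, choose a normalized basic sequence $(h_i)$ in $X$, and define an injective bounded operator $T:\ell_2\to X$ by $Te_i=2^{-i}h_i$. By compactness, $T\circ\Gamma$ embeds $I^\infty$ in $X$. Hence $\Phi=T\circ\Gamma\circ J$ is an embedding of $Q$. Every mapping described in (b) is Noetherian at $x^0$ by Theorem 4, and Theorem 3 gives (b).

Statement (b) implies (c) and (d), because continuous polynomials are analytic and strong minima are weak minima.

Finally, assume (c) or (d), and apply Theorem 2 to $\Phi(Q)$. Derivative vectors and local minima depend only on the topology of the domain. Thus $\Phi(E)$ lies in the union of the closed finite-dimensional sets given by that theorem. Their preimages under $\Phi$ establish (a). ∎

**Corollary 1** (category and measure)**.** *Let $Q$ be a separable metric space.*

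(i) *Suppose that $Q$ is complete and has no nonempty finite-dimensional open subset; for instance, $Q=I^\infty$. For every embedding $\Phi$ of $Q$ in a Banach space and every infinite-dimensional ordered Banach space $Y$, each point of some dense $G_\delta$-set is a false minimum of $G\circ\Phi$ for a continuous $Y$-valued polynomial $G$ of degree at most $4$, depending on the point.*

(ii) *For every finite Borel measure on $Q$, statement* (b) *holds for some set $E$ of full measure.*

**Proof.** In (i), closed finite-dimensional sets are nowhere dense, so Theorem 2 and Baire's theorem apply.

In (ii), choose a countable base of balls whose boundaries have measure zero. Removing these boundaries leaves a Borel set of full measure and dimension at most zero. By regularity of the measure, it contains a countable union $E$ of closed subsets of $Q$ that has full measure. This set satisfies (a). ∎

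**Corollary 2** (a small change of coordinates)**.** *Let $Q\subset\ell_2$ be compact and strongly countable-dimensional, and let $\varepsilon>0$. There is an embedding $\Phi:Q\to\ell_2$ that has the property in* (b) *with $E=Q$ and satisfies $\|\Phi(x)-x\|<\varepsilon$ on $Q$.*

**Proof.** Choose an orthogonal projection $\Pi$ of finite rank with $\|x-\Pi x\|<\varepsilon/2$ on $Q$. Take an embedding $\Phi_0:Q\to\ker\Pi$ as in (b), scaled so that $\|\Phi_0\|<\varepsilon/2$ on $Q$. Then $\Phi=\Pi+\Phi_0$ is an embedding. It has the required property because $\Pi$ can be appended to $\varphi$. ∎

We finish with three examples concerning the hypotheses of Theorem 1.

**Example 1.** Degree $2$ in (d) cannot be replaced by degree $1$. Realize the Hilbert cube as a compact convex set $Q\subset\ell_2$. For a continuous affine $F$, every increment $F(x)-F(x^0)$ lies in $RF(x^0)$, so (C1) implies a strong minimum. By Baire's theorem, (a) fails for $E=Q$. We do not claim that degree $4$ in (c) is the least possible.

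**Example 2.** Analyticity in (b) cannot be replaced by infinite differentiability. Let $x^0$ be any nonisolated point of a set $Q\subset\ell_2$, and choose $x_i\to x^0$ in $Q$ with strictly decreasing distances to $x^0$. Take smooth functions $\chi_i\ge0$ with disjoint compact supports in $(0,\infty)$ and $\chi_i(\|x_i-x^0\|^2)=1$. With $y^0$ and $u_i$ from the proof of Lemma 2, put
$$F(x)=\sum_ic_i\,\chi_i(\|x-x^0\|^2)\,(u_i-y^0).$$
If $c_i>0$ decrease fast enough, $F$ is of class $C^\infty$. At each point at most one term is nonzero, and its index tends to infinity as $x\to x^0$. Applying the functionals $u_i^*$ shows that $DF(x^0)=\{0\}$. Since $\sigma(F(x_i))<0$, the point $x^0$ is a false minimum.

**Example 3.** For a fixed embedding, the conditions can be sufficient for polynomials of all degrees and still fail for an analytic mapping. Thus the passage from (c) to (b) may require a new embedding.

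Let $\lambda_1=1,\lambda_2,\dots\in[1,2]$ be linearly independent over $\mathbb Q$. Put
$$\beta(r)=\sum_{j\ge1}2^{-j}\big(\exp(\lambda_jr)-1\big)e_j,\qquad x_k=\beta(1/k)+\exp(-k)\,e_k,$$
and $Q=\{0\}\cup\{x_k\mid k\ge2\}$.

If $f\ne0$ is a continuous real polynomial of degree $d$ on $\ell_2$, then $f(\beta(r))=\int\exp(sr)\,d\mu(s)$ for a finite discrete signed measure $\mu$ on $[0,2d]$. Different monomials give different exponents, so $\mu\neq0$. Hence some moment of $\mu$ is nonzero, and $f(x_k)\sim ck^{-p(f)}$ with $c\ne0$ and an integer $p(f)\ge0$.

The quotients $f/g$ with $p(f)\ge p(g)$, extended to $0$ by continuity, together with the zero germ form an algebra. Each nonzero ideal of this algebra is generated by an element with the least value of $p(f)-p(g)$. Therefore Theorem 3 applies at $0$ to every continuous Banach-valued polynomial on $Q$. The other points of $Q$ are isolated.

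On the other hand, the mapping
$$\Psi(x)=x-\beta\big(\log(1+2\langle x,e_1\rangle)\big)$$
is analytic near $Q$ and satisfies $\Psi(0)=0$ and $\Psi(x_k)=\exp(-k)e_k$. It maps $Q$ homeomorphically onto a set to which Lemma 2 applies. For the resulting polynomial $G$, the point $0$ is a false minimum of the analytic mapping $G\circ\Psi$ on $Q$.
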